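\documentclass[12pt, a4paper, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mincut}{\operatorname{mincut}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\title[Degenerate min-cuts and entropy inequalities]
{Degenerate min-cuts and entropy inequalities\\ in random tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

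\begin{document}

\begin{abstract}
At large bond dimension, the entanglement entropy of a Gaussian random tensor network is given by a min-cut, up to a \emph{finite correction} that Hu and Nechita expressed through a partial order on the vertices. Min-cuts obey the holographic entropy inequalities, and we ask whether these survive the correction. For any finite set of R\'enyi orders larger than $2$, we construct networks with equal bond dimensions whose leading entropies are those of EPR pairs, and whose finite corrections approximate \emph{arbitrarily prescribed} functions of the bipartition, up to two-party terms. At every order larger than $2$, strong subadditivity can fail by an amount linear in the number of tensors, and so can every non-trivial superbalanced inequality, such as the monogamy of mutual information. In contrast, we prove that on every fixed network the \emph{von Neumann entropy}, like the entropy of order $2$, satisfies monogamy up to an error that vanishes at large bond dimension.
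\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The minimum cuts that separate the different groups of terminals of a graph are constrained by linear inequalities. Through the Ryu--Takayanagi formula \cite{RT06}, these become inequalities for the entanglement entropies of holographic states. The first two are strong subadditivity \cite{HT07} and the \emph{monogamy of mutual information} \cite{HHM13}. For a pure state on four parties $1,2,3,4$, they read
\begin{align}
\Ent(12)+\Ent(13)&\geq \Ent(1)+\Ent(123), \label{eq:SSA}\\
\Ent(12)+\Ent(13)+\Ent(14)&\geq \Ent(1)+\Ent(2)+\Ent(3)+\Ent(4). \label{eq:MMI}
\end{align}
The von Neumann entropy of every quantum state satisfies \eqref{eq:SSA} \cite{LR73}, while a GHZ state violates \eqref{eq:MMI}. The full list of min-cut inequalities defines the \emph{holographic entropy cone} \cite{Bao15}.

Random tensor networks are the standard quantum states that realize this cone. As the bond dimension $D$ grows, the R\'enyi entropy of order $\alpha$ of a region $X$ is asymptotic to $\mincut(X)\log D$ \cite{Hay16}, so all holographic inequalities hold at leading order. The next term is non-trivial when several min-cuts compete. It was studied in \cite{Has17, Che22, FLN24}, and Hu and Nechita \cite{HN25} expressed it through the order morphisms from a canonical \emph{min-cut partial order} to the non-crossing partitions. The outcome is an expansion
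\begin{equation}\label{eq:expansion}
\Ent_\alpha(X)=\mincut(X)\log D-h_\alpha(X)+o(1),
\end{equation}
in which the finite correction $h_\alpha(X)$ is again determined by the min-cuts.

These results describe one bipartition at a time. Since both terms of \eqref{eq:expansion} come from min-cuts, one may hope to improve them to a statement about all regions at once: the holographic inequalities should hold up to $o(1)$. The question arises exactly when the leading term saturates an inequality, because the correction then decides its sign. We show that such an improvement is impossible for every $\alpha>2$, and that it does hold for \eqref{eq:MMI} when $\alpha=1$ or $\alpha=2$.

We use the following notation. The parties are the elements of a finite set $T$ of terminals. Entropies of pure states lie in the space $\cF$ of functions $f$ on the subsets of $T$ with $f(\emptyset)=0$ and $f(X)=f(T\setminus X)$. For disjoint non-empty $I,J\subseteq T$, let $\chi_{I|J}(X)$ be $1$ if $X$ contains one of $I,J$ and is disjoint from the other, and $0$ otherwise. Thus $\chi_{i|j}$ is proportional to the entropy of an EPR pair between $i$ and $j$, and we call real linear combinations of these functions \emph{pairwise}. A linear functional on $\cF$ is \emph{superbalanced} if it vanishes on pairwise functions. Monogamy is superbalanced, as is every facet of the holographic cone for $|T|\leq 6$ other than subadditivity \cite[Table 1]{HHR20}, although not every holographic inequality is \cite{JC26}.

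Our first result says that, modulo pairwise functions, the corrections of orders larger than $2$ satisfy no constraint, either between regions or between orders (Theorem~\ref{thm:universal} and Corollary~\ref{cor:violation}).

\begin{theorem*}[Informal]
Choose finitely many real orders $\alpha>2$, a function $f_\alpha\in\cF$ for each of them, and $\varepsilon>0$. There is a network with all bond dimensions equal to $D$ whose min-cut function is pairwise, and for which each $h_\alpha-f_\alpha$ is within $\varepsilon$ of a pairwise function. At any order $\alpha>2$, strong subadditivity and every non-trivial superbalanced inequality can fail by an amount proportional to the number of tensors.
\end{theorem*}

At order $3$, eight tensors suffice to violate both \eqref{eq:SSA} and \eqref{eq:MMI}. All min-cut orders in the construction are series-parallel, so the failure already occurs in the class for which \cite{FLN24, HN25} compute the spectrum. Our second result holds for arbitrary min-cut orders, and shows that the orders $1$ and $2$ cannot be included in the first (Theorem~\ref{thm:MMI}).

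\begin{theorem*}[Informal]
Fix any network with bond dimensions $D_e\sim r_eD^{c_e}$, where $r_e,c_e>0$, and any division of its terminals into four parties. As $D\to\infty$, the von Neumann entropy and the entropy of order $2$ satisfy \eqref{eq:MMI} up to an error that tends to zero in probability.
\end{theorem*}

The closest antecedent of the first theorem is due to Linden, Mosonyi and Winter \cite{LMW13}: for general quantum states, the R\'enyi entropies of an order $\alpha>1$ obey no linear inequality beyond non-negativity. Their states are not random tensor networks, and the order $2$ plays no special role for them. For the second theorem, the min-cut formula alone gives \eqref{eq:MMI} up to a constant depending on the network. That subleading terms can push an entropy vector out of the holographic cone is discussed by Grimaldi and Headrick \cite{GH26}, who study these inequalities for typical states. At order $2$, our statement is an Ising correlation inequality in the spirit of \cite{EM75}, included to mark the threshold. The main case is the von Neumann entropy. We do not settle the orders $1<\alpha<2$.

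Section~\ref{sec:setup} defines the finite corrections and recalls their description by order morphisms. Section~\ref{sec:construction} contains the construction for $\alpha>2$, and Section~\ref{sec:monogamy} the proof of monogamy. An estimate on free multiplicative convolutions, needed for the construction, is proved in Appendix~\ref{app:free}.

\section{Random tensor networks with several terminals}\label{sec:setup}

This section sets up the model of \cite{HN25} with an arbitrary number of terminals. Its results are known in substance, and we include short proofs of the versions that we need.

\subsection{Definition}

\begin{definition}
A \emph{network} is a finite loopless multigraph $G=(V,E)$ with a set of terminals $T\subseteq V$ and numbers $c_e,r_e>0$ on the edges, such that every \emph{bulk vertex} $x\in V\setminus T$ is joined to $T$ by a path. Its bond dimensions are integers $D_e=(r_e+o(1))D^{c_e}$. It is \emph{uniform} if $D_e=D$ for all $e$. The associated state is
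\[
|\psi_G\rangle\coloneqq\Big(\bigotimes_{x\in V\setminus T}\langle g_x|\Big)\bigotimes_{e\in E}|\Omega_e\rangle,
\]
where $|\Omega_e\rangle\in\mathbb{C}^{D_e}\otimes\mathbb{C}^{D_e}$ is a normalized maximally entangled state, and the $|g_x\rangle$ are independent standard complex Gaussian vectors on the half-edges at $x$.
\end{definition}

The state lives on the half-edges at the terminals, and $\mathbb{E}\|\psi_G\|^2=1$. For a \emph{region} $X\subseteq T$, let $\rho_X$ be the reduced matrix of $|\psi_G\rangle$. We write $\Ent_\alpha(X)$ for the R\'enyi entropy of order $\alpha\geq1$ of $\rho_X/\Tr\rho_X$, with $\Ent_1$ the von Neumann entropy. The network is always fixed as $D\to\infty$.

\subsection{Minimum cuts}

A \emph{cut} for $X$ is a set $S\subseteq V$ with $S\cap T=X$. We write $\overline{S}=V\setminus S$, let $\partial S$ be the set of edges between $S$ and $\overline S$, and put
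\[
c(S)\coloneqq\sum_{e\in\partial S}c_e,\qquad w(S)\coloneqq\sum_{e\in\partial S}\log r_e .
\]
The least value of $c(S)$ is $\mincut(X)$, and the cuts attaining it are the \emph{min-cuts} for $X$. We shall use the standard uncrossing properties (see e.g.\ \cite{PQ80} for a single region).

\begin{lemma}\label{lem:uncross}
Let $S$ and $S'$ be min-cuts for $X$ and $X'$.
\begin{enumerate}
\item[(i)] If $X\subseteq X'$, then $S\cap S'$ and $S\cup S'$ are min-cuts for $X$ and $X'$, no edge joins $S\setminus S'$ to $S'\setminus S$, and $w(S)+w(S')=w(S\cap S')+w(S\cup S')$.
\item[(ii)] If $X\cap X'=\emptyset$, then $S\setminus S'$ and $S'\setminus S$ are min-cuts for $X$ and $X'$, no edge joins $S\cap S'$ to $\overline{S\cup S'}$, and $w(S)+w(S')=w(S\setminus S')+w(S'\setminus S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E'$ be the set of edges between $S\setminus S'$ and $S'\setminus S$. Part (i) follows from
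\begin{equation}\label{eq:submod}
c(S)+c(S')=c(S\cap S')+c(S\cup S')+2\sum_{e\in E'}c_e
\end{equation}
and the same identity for $w$. Part (ii) is (i) applied to $S$ and $\overline{S'}$.
\end{proof}

In particular, every region has a smallest and a largest min-cut.

\subsection{The finite correction}

Following \cite{HN25}, we write $x\leq_X y$ if every min-cut for $X$ that contains $y$ also contains $x$. On the symmetric group $\mathcal{S}_n$, let $|\cdot|$ be the length in transpositions, and write $\sigma\leq\tau$ if $|\sigma|+|\sigma^{-1}\tau|=|\tau|$. Let $\mathrm{Ord}(X,\sigma)$ be the set of order morphisms $\beta:(V,\leq_X)\to(\mathcal{S}_n,\leq)$ that equal $\id$ on $X$ and $\sigma$ on $T\setminus X$. With $\gamma=(1\cdots n)$, the rescaled moments of \cite[Theorem 3.2]{HN25} are
\begin{equation}\label{eq:moments}
m_n(X)\coloneqq\sum_{\beta\in\mathrm{Ord}(X,\gamma)}\ \prod_{e=xy\in E}r_e^{-|\beta_x^{-1}\beta_y|}.
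\end{equation}

\begin{proposition}[cf.\ \cite{Has17, FLN24, HN25}]\label{prop:limit}
There is a unique probability measure $\nu_X$ on $(0,\infty)$ with $\int y^{n-1}d\nu_X=m_n(X)$ for all $n\geq1$. For every real $\alpha\geq1$, the expansion \eqref{eq:expansion} holds in probability, with
\[
h_\alpha(X)\coloneqq\frac{1}{\alpha-1}\log\int y^{\alpha-1}d\nu_X\quad(\alpha>1),\qquad h_1(X)\coloneqq\int\log y\,d\nu_X .
\]
The same expansion holds for $\frac{1}{1-\alpha}\log\mathbb{E}\Tr\rho_X^\alpha$ if $\alpha>1$, and for $-\mathbb{E}\Tr\rho_X\log\rho_X$ if $\alpha=1$.
\end{proposition}

\begin{proof}
Put $F=\mincut(X)$. If $\sigma\in\mathcal{S}_n$ has cycle lengths $n_1,n_2,\dots$, Wick's formula gives
\[
\mathbb{E}\prod_a\Tr\rho_X^{n_a}=\sum_\beta\prod_{e=xy}D_e^{-|\beta_x^{-1}\beta_y|},
\]
summed over all $\beta:V\to\mathcal{S}_n$ that equal $\id$ on $X$ and $\sigma$ on $T\setminus X$. Choose a max-flow from $X$ to $T\setminus X$ that is a positive combination of paths. A cut is minimal exactly when it crosses each of these paths once and crosses no edge with spare capacity.

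By the triangle inequality, $\sum_e c_e|\beta_x^{-1}\beta_y|\geq F|\sigma|$, with equality exactly when $\beta$ is non-decreasing along each path and constant across each edge with spare capacity. Order morphisms have these two properties. Conversely, if $\beta$ has them, then all its values are at most $\sigma$, and $\{x:\beta_x\leq\tau\}$ is a min-cut for every $\tau<\sigma$. Hence $\beta\in\mathrm{Ord}(X,\sigma)$.

Apply this to $\gamma$ and to $\gamma\times\gamma\in\mathcal{S}_{2n}$. The interval $[\id,\gamma\times\gamma]$ is $[\id,\gamma]^2$, so $D^{(n-1)F}\Tr\rho_X^n\to m_n(X)$ in $L^2$. These quantities are the moments of the random measure $\nu^D=\sum_\lambda\lambda\,\delta_{\lambda D^F}$, where $\lambda$ runs over the non-zero eigenvalues of $\rho_X$. The limits grow at most exponentially in $n$, so they determine a compactly supported measure $\nu_X$. Moreover, $\int y^{-1}d\nu^D=D^{-F}\operatorname{rank}\rho_X$ is bounded by a constant. Thus $\nu_X$ has no atom at $0$, and the integrals of $y^{\alpha-1}$ and $\log y$ converge, both for $\nu^D$ (in probability) and for $\mathbb{E}\nu^D$. Since $\Tr\rho_X\to1$ and $\mathbb{E}\Tr\rho_X=1$, the expansions follow.
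\end{proof}

\begin{remark}\label{rem:basic}
We record three consequences.
\begin{enumerate}
\item[(a)] By \eqref{eq:moments}, $h_\alpha(X)$ depends only on the family of min-cuts for $X$ and on the edges with $r_e\neq1$.
\item[(b)] If two networks are \emph{glued} along their terminals, their states are tensored, so both $\mincut$ and $h_\alpha$ add.
\item[(c)] For a uniform network, $\operatorname{rank}\rho_X\leq D^{\mincut(X)}$ and $m_n(X)\leq4^{n|V\setminus T|}$. Hence $0\leq h_\alpha(X)\leq|V\setminus T|\log4$.
\end{enumerate}
\end{remark}

For a uniform series-parallel network with two terminals, one has $d\nu_X=y\,d\mu$, where $\mu$ is the \emph{graph-dependent measure} \cite[Theorem 6.4]{FLN24}, \cite[Theorem 4.5]{HN25}. A single edge has $\mu=\delta_1$, a series composition has $\mu=\mu_1\boxtimes\pi\boxtimes\mu_2$, and a parallel composition has $\mu=\mu_1\ast\mu_2$. Here $\pi$ is the Marchenko--Pastur law of parameter $1$, and $\boxtimes$ and $\ast$ are the free and classical multiplicative convolutions. We write $\varphi_\alpha(\mu)\coloneqq\int x^\alpha d\mu$.

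\section{R\'enyi entropies of order larger than two}\label{sec:construction}

The construction uses a min-cut order in which an antichain lies between two chains. Extra edges to the terminals make each chain appear in the order only for certain regions. We then show that the interaction between the two chains can have either sign when $\alpha>2$.

\subsection{A family of networks}

\begin{definition}\label{def:gadget}
Let $I,J\subseteq T$ be disjoint, with chosen elements $s\in I$ and $t\in J$, and let $d,\ell\geq1$. The uniform network $G(I,J,d,\ell)$ has bulk vertices $u_1,\dots,u_\ell$, $z_1,\dots,z_d$, $v_1,\dots,v_\ell$, and is the edge-disjoint union of the paths
\begin{align*}
&s,\ u_1,\dots,u_\ell,\ z_a,\ v_\ell,\dots,v_1,\ t &&\text{for } a=1,\dots,d,\\
&s,\ u_1,\dots,u_\ell,\ j &&\text{for } j\in J\setminus\{t\},\\
&t,\ v_1,\dots,v_\ell,\ i &&\text{for } i\in I\setminus\{s\}.
\end{align*}
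We also set
\[
M_\alpha(d,\ell)\coloneqq\varphi_\alpha\big(\pi^{\ast d}\boxtimes\pi^{\boxtimes\ell}\big),\qquad
\Delta_\alpha(d,\ell)\coloneqq\frac{1}{\alpha-1}\log\frac{M_\alpha(d,0)\,M_\alpha(d,2\ell)}{M_\alpha(d,\ell)^2}.
\]
\end{definition}

\begin{lemma}\label{lem:gadget}
The min-cut function of $G(I,J,d,\ell)$ is the pairwise function
\begin{equation}\label{eq:gadgetcut}
d\,\chi_{s|t}+\sum_{j\in J\setminus\{t\}}\chi_{s|j}+\sum_{i\in I\setminus\{s\}}\chi_{i|t}.
\end{equation}
For $\alpha>1$, its finite correction is
\begin{equation}\label{eq:gadgeth}
h_\alpha=\frac{\chi_{s|t}}{\alpha-1}\,\log M_\alpha\big(d,\ \ell\chi_{s|J}+\ell\chi_{I|t}\big).
\end{equation}
In particular, $h_\alpha-\Delta_\alpha(d,\ell)\chi_{I|J}$ is a linear combination of $\chi_{s|t}$, $\chi_{s|J}$ and $\chi_{I|t}$.
\end{lemma}

\begin{proof}
The function \eqref{eq:gadgetcut} counts the paths of Definition~\ref{def:gadget} whose ends are separated by $X$, so it is a lower bound for $\mincut(X)$. The bound is attained by putting the $u$'s on the side of $s$ and all other bulk vertices on the side of $t$. A cut is therefore minimal exactly when it crosses each separated path once and crosses no other path.

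If $X$ does not separate $s$ from $t$, the min-cut is unique and $h_\alpha(X)=0$. Otherwise we may assume that $s\in X$ and $t\notin X$. The first $d$ paths require the bulk part of the cut to be a down-set of the order
\[
u_1<\dots<u_\ell<z_a<v_\ell<\dots<v_1\qquad(a=1,\dots,d).
\]
If $X$ meets $J$, the second group of paths forces all the $u$'s into the cut, and otherwise it adds no condition. If $X$ does not contain $I$, the third group forces all the $v$'s out of the cut, and otherwise it adds no condition.

The undetermined vertices thus form an antichain of size $d$, with a chain of $\ell\chi_{s|J}(X)$ elements below it and a chain of $\ell\chi_{I|t}(X)$ elements above it. This is also the min-cut order of a series-parallel network, namely $d$ parallel paths of length two, composed in series with one bundle of $d$ parallel edges for each element of the chains. Remark~\ref{rem:basic}(a) and the composition rules give \eqref{eq:gadgeth}. The last assertion follows from $\chi_{s|J}\chi_{I|t}=\chi_{I|J}$.
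\end{proof}

Take for instance $s=1$, $t=4$, $I=\{1,2\}$ and $J=\{3,4\}$. The regions $12$, $13$, $1$, $4$ have min-cut values $d+2$, $d$, $d+1$, $d+1$, and their chains have $2\ell$, $0$, $\ell$, $\ell$ elements in total. The regions $14$, $2$, $3$ have min-cut values $2$, $1$, $1$ and no correction. Hence, in both \eqref{eq:SSA} and \eqref{eq:MMI},
\begin{equation}\label{eq:defect}
\text{left-hand side}-\text{right-hand side}\ \longrightarrow\ -\Delta_\alpha(d,\ell).
\end{equation}
The lattice of non-crossing partitions of three points has one interval of size $5$, six of size $2$ and five of size $1$. Counting order morphisms gives
\[
M_3(d,0)=5^d,\qquad M_3(d,1)=5^d+3\cdot2^d+1,\qquad M_3(d,2)=5^d+6\cdot2^d+5 .
\]
For $d=6$ we have $15625\cdot16014-15818^2=9626>0$. This network of eight tensors violates both inequalities at order $3$.

\subsection{The interaction between the two chains}

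To control $\Delta_\alpha$ at real orders, we use the following estimate, proved in Appendix~\ref{app:free}. It gives a regime in which moments add under $\boxtimes$.

\begin{lemma}\label{lem:free}
For every $\alpha>1$ there is a constant $\kappa_\alpha>0$ with the following property. Let $\mu_d$ be compactly supported probability measures on $[0,\infty)$ with mean $1$, and let $\ell_d$ be positive integers with $\varphi_2(\mu_d)/\ell_d\to0$ as $d\to\infty$. Then
\[
\varphi_\alpha\big(\mu_d\boxtimes\pi^{\boxtimes\ell_d}\big)=(1+o(1))\big(\varphi_\alpha(\mu_d)+\kappa_\alpha\,\ell_d^{\alpha-1}\big).
\]
\end{lemma}

Doubling the chain multiplies the last term by $2^{\alpha-1}$, which exceeds $2$ exactly when $\alpha>2$. This is the origin of the threshold.

\begin{lemma}\label{lem:dense}
Let $\cA\subset(2,\infty)$ be finite. The finite sums of vectors $(\Delta_\alpha(d,\ell))_{\alpha\in\cA}$, with $d,\ell\geq1$, are dense in $\R^{\cA}$.
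\end{lemma}

\begin{proof}
Let $\theta_\alpha=\varphi_\alpha(\pi)^{1/(\alpha-1)}$. This is the $L^{\alpha-1}$ norm of $x$ under the probability measure $x\,d\pi$, so it is strictly increasing in $\alpha$, and $\theta_2=2$. Note that $M_\alpha(d,0)=\theta_\alpha^{(\alpha-1)d}$.

Fix $\alpha\in\cA$ and $\lambda>0$, and put $\ell_d=\lceil(\lambda/\kappa_\alpha)^{1/(\alpha-1)}\theta_\alpha^d\rceil$. Since $\theta_\alpha>2$, Lemma~\ref{lem:free} applies to $\mu_d=\pi^{\ast d}$, with both $\ell_d$ and $2\ell_d$. As $d\to\infty$, it gives
\begin{equation}\label{eq:Deltalimit}
\Delta_\alpha(d,\ell_d)\to\frac{1}{\alpha-1}\log\frac{1+2^{\alpha-1}\lambda}{(1+\lambda)^2},\qquad
\Delta_{\alpha'}(d,\ell_d)\to0\quad\text{for }\alpha'>\alpha .
\end{equation}
The first limit is continuous in $\lambda$, positive for small $\lambda$, and negative for large $\lambda$. Its values therefore cover a neighbourhood of $0$.

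Let $\Gamma$ be the closure of the set of finite sums, the empty sum included. It is closed under addition. Suppose that $\Gamma$ contains the coordinate axes of all orders in $\cA$ smaller than $\alpha$. We can then replace those coordinates of the vectors in \eqref{eq:Deltalimit} by $0$ without leaving $\Gamma$. Letting $d\to\infty$ shows that $\Gamma$ contains a neighbourhood of $0$ on the axis of $\alpha$, and hence the whole axis. By induction, $\Gamma=\R^\cA$.
\end{proof}

\subsection{Prescribing the finite corrections}

\begin{theorem}\label{thm:universal}
Let $T$ be a set of terminals, $\cA\subset(2,\infty)$ a finite set, and $\varepsilon>0$. There is a constant $K=K(T,\cA,\varepsilon)$ such that, for every family $(f_\alpha)_{\alpha\in\cA}$ in $\cF$, some uniform network has the following properties:
\begin{itemize}
\item it has at most $K(1+\max_\alpha\|f_\alpha\|_\infty)$ bulk vertices and edges;
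\item its min-cut function is pairwise;
\item for each $\alpha\in\cA$ there is a pairwise function $b_\alpha$ with $\|h_\alpha-f_\alpha-b_\alpha\|_\infty\leq\varepsilon$.
\end{itemize}
\end{theorem}

\begin{remark}
The terms $b_\alpha$ cannot be omitted, since $h_\alpha$ is non-negative for uniform networks and non-decreasing in $\alpha$. For a single order they can be removed by allowing prefactors. Indeed, an edge $e$ between two terminals $i$ and $j$ adds $-\chi_{i|j}\log r_e$ to $h_\alpha$, and keeps the min-cut function pairwise.
\end{remark}

\begin{proof}
Let $\cF_q$ be the span of the $\chi_{I|J}$ with $|I|+|J|\leq q$. Then $\cF_2$ is the space of pairwise functions, and $\cF_{|T|}=\cF$. We have $\cF_3=\cF_2$, because $2\chi_{i|\{j,k\}}=\chi_{i|j}+\chi_{i|k}-\chi_{j|k}$. For $q\geq4$, the space $\cF_q$ is spanned by $\cF_{q-1}$ and those $\chi_{I|J}$ with $|I|+|J|=q$ and $|I|,|J|\geq2$. This follows from the identity
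\[
\chi_{i|J}=\chi_{i|J\setminus\{j\}}-\chi_{\{i,j\}|J\setminus\{j\}}\qquad(j\in J).
\]

Consider the networks obtained by gluing finitely many networks of Definition~\ref{def:gadget}, possibly none. Their min-cut functions are pairwise. Let $\Sigma$ be the closure of the set of their corrections $(h_\alpha)_{\alpha\in\cA}$ in the space $(\cF/\cF_2)^\cA$, equipped with the quotient of the supremum norm. By Remark~\ref{rem:basic}(b), $\Sigma$ is closed under addition. We prove by induction on $q$ that $\Sigma\supseteq(\cF_q/\cF_2)^\cA$, which is trivial for $q\leq3$.

Let $|I|+|J|=q$ with $|I|,|J|\geq2$. The functions $\chi_{s|t}$, $\chi_{s|J}$ and $\chi_{I|t}$ lie in $\cF_{q-1}$, so by the induction hypothesis their contribution in Lemma~\ref{lem:gadget} can be cancelled within $\Sigma$. Thus $\Sigma$ contains $(\Delta_\alpha(d,\ell)\chi_{I|J})_{\alpha}$ for all $d,\ell$. By Lemma~\ref{lem:dense}, it contains $(x_\alpha\chi_{I|J})_\alpha$ for all $x\in\R^\cA$. This completes the induction, so $\Sigma$ is the whole space.

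It remains to bound the size. We may assume $\varepsilon\leq1/2$. Choose finitely many of the above networks whose corrections come within $\varepsilon$ of every point of the unit ball. Given a target $f$ of norm larger than $1$, subtract from it a chosen correction within $\varepsilon$ of $f/\|f\|$. This lowers the norm by at least $1/2$. After at most $2\|f\|$ such steps the remainder lies in the unit ball, and one more step reduces it to at most $\varepsilon$. Gluing the networks used proves the theorem.
\end{proof}

\begin{corollary}\label{cor:violation}
Let $\alpha>2$, and let $\Lambda$ be a non-zero superbalanced functional, or the left-hand side of \eqref{eq:SSA} minus its right-hand side. There is $\delta>0$ such that, for all large $N$, some uniform network with at most $N$ bulk vertices satisfies
\[
\lim_{D\to\infty}\Lambda(\Ent_\alpha)\leq-\delta N,
\]
where the limit is in probability.
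\end{corollary}

\begin{proof}
It suffices to find one uniform network with $\Lambda(\mincut)=0$ and $\Lambda(h_\alpha)>0$, and to glue copies of it. For superbalanced $\Lambda$, it is provided by Theorem~\ref{thm:universal}. For strong subadditivity, use \eqref{eq:defect} with $\Delta_\alpha(d,\ell)>0$, which is possible by \eqref{eq:Deltalimit}.
\end{proof}

By Remark~\ref{rem:basic}(c), a uniform network cannot violate a holographic inequality by more than a constant times $N$ in the limit $D\to\infty$. The linear rate is therefore optimal.

\section{Monogamy of mutual information}\label{sec:monogamy}

We turn to arbitrary networks, for which we have no closed formula for $h_1$. Instead of computing the corrections in \eqref{eq:MMI}, we show that when the leading terms cancel, the seven min-cut orders involved are assembled from common pieces. The different assemblies can then be compared by strong subadditivity in an enlarged network.

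\subsection{Intervals of min-cuts}

\begin{definition}
An \emph{interval} for a region $X$ is a pair $[U,W]$ of min-cuts for $X$ with $U\subseteq W$. Let $G[U,W]$ be the two-terminal network obtained by merging $U$ into one terminal and $\overline W$ into another, and deleting loops. We write $h_\alpha[U,W]$ for its finite correction, and set
\[
g_\alpha[U,W]\coloneqq h_\alpha[U,W]+\tfrac12\big(w(U)+w(W)\big).
\]
\end{definition}

The min-cuts of $G[U,W]$ correspond to the min-cuts for $X$ between $U$ and $W$. In particular, $h_\alpha[U,W]=h_\alpha(X)$ when $U$ and $W$ are the smallest and largest min-cuts. If all $r_e=1$, then $g_\alpha=h_\alpha$.

\begin{lemma}\label{lem:rules}
The following hold for every $\alpha\geq1$.
\begin{enumerate}
\item[(a)] $g_\alpha[U,W]=g_\alpha[\overline W,\overline U]$.
\item[(b)] If $S$ and $S'$ are min-cuts for regions $X\subseteq X'$, then $g_\alpha[S\cap S',S]=g_\alpha[S',S\cup S']$.
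\item[(c)] If $S,S'$ are min-cuts for the same region, with $U=S\cap S'$ and $W=S\cup S'$, then
\[
g_\alpha[U,W]=g_\alpha[U,S]+g_\alpha[U,S']=g_\alpha[S,W]+g_\alpha[S',W].
\]
\item[(d)] Every interval for $X$ satisfies $h_\alpha[U,W]\leq h_\alpha(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two sides of (a) refer to the same network. An edge from $U$ to $\overline W$ is an independent EPR pair in $G[U,W]$. It contributes $-\log r_e$ to $h_\alpha[U,W]$, and hence nothing to $g_\alpha[U,W]$. So $g_\alpha[U,W]$ depends only on the set $W\setminus U$ and on which of the edges leaving it go to $U$. By Remark~\ref{rem:basic}(b), it is additive when $W\setminus U$ splits into two parts with no edge between them. Now (b) and (c) follow, because no edge joins $S\setminus S'$ to $S'\setminus S$.

For (d), let $U'\subseteq U$ be a min-cut for $X$. Let $\rho'$ and $\rho$ be the reduced matrices of $G[U',W]$ and $G[U,W]$ on the terminal $\overline W$. Since $\mathbb{E}|g_x\rangle\langle g_x|$ is the identity, averaging over the tensor at $x$ traces out the half-edges at $x$. Hence averaging $\rho'$ over the tensors in $U\setminus U'$ gives $\rho$. The maps $\rho\mapsto\Tr\rho^\alpha$ and $\rho\mapsto\Tr\rho\log\rho$ are convex, so Jensen's inequality and the last part of Proposition~\ref{prop:limit} give $h_\alpha[U',W]\geq h_\alpha[U,W]$. Exchanging the two terminals shows that enlarging $W$ cannot decrease $h_\alpha$ either.
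\end{proof}

The next lemma is the only place where the order of the entropy matters. The auxiliary terminals in its proof are similar to the bulk legs of \cite{Hay16}.

\begin{lemma}\label{lem:super}
Let $\alpha\in\{1,2\}$. Any two intervals for the same region $X$ satisfy
\[
g_\alpha[U,W]+g_\alpha[U',W']\leq g_\alpha[U\cap U',W\cap W']+g_\alpha[U\cup U',W\cup W'].
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:uncross}(i) the terms in $w$ cancel, so it suffices to prove the inequality for $h_\alpha$.

Let $\alpha=1$. Attach to each bulk vertex $x$ two new terminals $x^+$ and $x^-$, by edges with $c_e=r_e=1$. In this enlarged network, consider the region
\[
X(U,W)\coloneqq X\cup\{x^+:x\in W\setminus T\}\cup\{x^-:x\in U\setminus T\}.
\]
A cut for this region that meets $V$ in $S$ has capacity
\[
c(S)+|W|-|U|+2|U\setminus S|+2|S\setminus W|.
\]
It is minimal exactly when $S$ is a min-cut for $X$ between $U$ and $W$. By Remark~\ref{rem:basic}(a),
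\[
\Ent_1\big(X(U,W)\big)=\big(\mincut(X)+|W|-|U|\big)\log D-h_1[U,W]+o(1).
\]
The intersection and union of $X(U,W)$ and $X(U',W')$ are $X(U\cap U',W\cap W')$ and $X(U\cup U',W\cup W')$. Apply strong subadditivity \cite{LR73} to these four regions. The terms in $\log D$ cancel, and the limit is the required inequality.

For $\alpha=2$, formula \eqref{eq:moments} gives $\exp h_2[U,W]=\sum_S e^{-w(S)}$, summed over the min-cuts between $U$ and $W$. The weight $e^{-w}$ is log-modular on the distributive lattice of min-cuts, by Lemma~\ref{lem:uncross}(i). For such a weight, the four functions theorem \cite{AD78} says that the product of the total weights of two families is at most the product of the total weights of their family of intersections and their family of unions. This gives the claim.
\end{proof}

\subsection{The monogamy inequality}

\begin{theorem}\label{thm:MMI}
Let $G$ be any network, let $T=X_1\sqcup X_2\sqcup X_3\sqcup X_4$, and let $\alpha\in\{1,2\}$. As $D\to\infty$, the quantity
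\[
\sum_{j=2}^4\Ent_\alpha(X_1\cup X_j)-\sum_{i=1}^4\Ent_\alpha(X_i)
\]
converges in probability to a deterministic limit in $[0,+\infty]$.
\end{theorem}

\begin{proof}
Merge each $X_i$ into a single terminal $i$. We drop the subscript $\alpha$, and $i,j,k,l$ always denote the four terminals in some order.

\medskip\noindent\emph{Step 1: the leading order.} This step is the argument of \cite{HHM13}. Let $S_j,S_k,S_l$ be min-cuts for $ij$, $ik$, $il$. The sets
\begin{equation}\label{eq:four}
S_j\cap S_k\cap S_l,\qquad S_j\setminus(S_k\cup S_l),\qquad S_k\setminus(S_j\cup S_l),\qquad S_l\setminus(S_j\cup S_k)
\end{equation}
are cuts for $i,j,k,l$. They partition the vertices that lie in an odd number of $S_j,S_k,S_l$. An edge leaves at most two of the sets \eqref{eq:four}. It leaves at most one if it lies in exactly one of $\partial S_j,\partial S_k,\partial S_l$, by parity, and it leaves none if it lies in none of them. Summing over the edges,
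\[
\mincut(12)+\mincut(13)+\mincut(14)\geq\sum_i\mincut(i).
\]
If this is strict, the limit is $+\infty$. We assume equality from now on, and must show that
\begin{equation}\label{eq:goal}
h(12)+h(13)+h(14)\leq\sum_ih(i).
\end{equation}
Equality has two consequences for every choice of $S_j,S_k,S_l$. The four sets \eqref{eq:four} are min-cuts. Also, the count above is an equality for each edge, so the values of $w$ on these four sets add up to $w(S_j)+w(S_k)+w(S_l)$.

\medskip\noindent\emph{Step 2: the common pieces.} Let $U_{ij}=U_{ji}$ be the smallest min-cut for $ij$. The largest one is $\overline{U_{kl}}$. By Step 1, the sets
\[
C_i\coloneqq U_{ij}\cap U_{ik}\cap U_{il},\qquad W_i\coloneqq\overline{U_{kl}}\cap\overline{U_{jl}}\cap\overline{U_{jk}}
\]
are min-cuts for $i$, with $C_i\subseteq W_i$. Call a vertex \emph{free} for the split $ij|kl$ if it lies in neither $U_{ij}$ nor $U_{kl}$.

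No vertex is free for all three splits. Indeed, such a vertex lies in every $W_i$, so by Lemma~\ref{lem:uncross}(ii) it has no neighbour in any $U_{kl}\subseteq\overline{W_i\cup W_j}$. Its neighbours are then also free for all three splits. This is impossible, since it is connected to a terminal.

Let $L_{ij}$ be the set of vertices of $U_{ik}\cap U_{il}$ that are free for $ij|kl$. Let $Q_{ij}=Q_{ji}$ be the set of vertices of $U_{ij}$ that are free for the other two splits. Sorting the vertices by their positions in the three splits gives
\begin{gather*}
W_i=C_i\sqcup L_{ij}\sqcup L_{ik}\sqcup L_{il}\sqcup Q_{ij}\sqcup Q_{ik}\sqcup Q_{il},\\
W_i\cap W_j=Q_{ij},\qquad W_i\setminus U_{ij}=L_{ij}\sqcup Q_{ik}\sqcup Q_{il},\\
\overline{U_{kl}}\setminus U_{ij}=L_{ij}\sqcup L_{ji}\sqcup Q_{ik}\sqcup Q_{il}\sqcup Q_{jk}\sqcup Q_{jl}\sqcup L_{kl}\sqcup L_{lk}.
\end{gather*}
Define
\begin{align*}
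A_i&\coloneqq W_i\setminus(W_j\cup W_k\cup W_l)=C_i\cup L_{ij}\cup L_{ik}\cup L_{il},\\
B_{ij}&\coloneqq U_{ij}\cup A_i\cup A_j=U_{ij}\cup L_{ij}\cup L_{ji}.
\end{align*}
By Lemma~\ref{lem:uncross}, these are min-cuts for $i$ and for $ij$. The decompositions above show that
\[
\overline{B_{kl}}=U_{ij}\cup W_i\cup W_j\supseteq B_{ij},\qquad A_i\setminus L_{ij}=(W_i\cap U_{ij})\cap(W_i\setminus W_j).
\]
In particular, $A_i\setminus L_{ij}$ is a min-cut for $i$. For each ordered pair $i\neq j$, set
\[
a_{ij}\coloneqq g[W_i\cap U_{ij},W_i],\qquad q_{ij}\coloneqq g[W_i\setminus W_j,W_i].
\]
We claim that
\begin{align}
g[A_i,W_i]&=q_{ij}+q_{ik}+q_{il}, & g[A_i\setminus L_{ij},W_i]&=a_{ij}+q_{ij}, \label{eq:single}\\
g[B_{ij},\overline{B_{kl}}]&=q_{ik}+q_{il}+q_{jk}+q_{jl}, & g[U_{ij},\overline{B_{kl}}]&=a_{ij}+a_{ji}. \label{eq:pair}
\end{align}
By Lemma~\ref{lem:rules}(c), the values $g[\,\cdot\,,W_i]$ add when we intersect two min-cuts whose union is $W_i$. This proves \eqref{eq:single}, and also $g[W_i\cap B_{ij},W_i]=q_{ik}+q_{il}$, since $W_i\cap B_{ij}=W_i\setminus(W_k\cup W_l)$. Next, let $S$ be $U_{ij}$ or $B_{ij}$. The min-cuts $S\cup W_i$ and $S\cup W_j$ have intersection $S$ and union $\overline{B_{kl}}$. Lemma~\ref{lem:rules}(c) and (b) give
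\[
g[S,\overline{B_{kl}}]=g[W_i\cap S,W_i]+g[W_j\cap S,W_j],
\]
which proves \eqref{eq:pair}.

\medskip\noindent\emph{Step 3: the comparison.} By Lemma~\ref{lem:super} and Lemma~\ref{lem:rules}(a),
\[
g[U_{ij},\overline{U_{kl}}]\leq g[U_{ij},\overline{B_{kl}}]+g[U_{kl},\overline{B_{ij}}]-\tfrac12\big(g[B_{ij},\overline{B_{kl}}]+g[B_{kl},\overline{B_{ij}}]\big).
\]
Insert \eqref{eq:pair} and sum over the three splits. Each ordered pair of terminals is kept together by one split and separated by two, so
\begin{equation}\label{eq:upper}
\sum_{ij|kl}g[U_{ij},\overline{U_{kl}}]\leq\sum_{i\neq j}(a_{ij}-q_{ij}).
\end{equation}
On the other hand, two applications of Lemma~\ref{lem:super} give, for each $i$,
\[
\sum_{j:\,j\neq i}g[A_i\setminus L_{ij},W_i]\leq g[C_i,W_i]+2g[A_i,W_i].
\]
By \eqref{eq:single}, this says that $g[C_i,W_i]\geq\sum_{j:\,j\neq i}(a_{ij}-q_{ij})$. Together with \eqref{eq:upper}, it yields
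\begin{equation}\label{eq:gineq}
\sum_{ij|kl}g[U_{ij},\overline{U_{kl}}]\leq\sum_ig[C_i,W_i].
\end{equation}

\medskip\noindent\emph{Step 4: the prefactors.} Take $i=1$ in Step 1, first with the three smallest min-cuts and then with the three largest ones. Adding the two identities for $w$, we obtain
\[
\sum_{i<j}w(U_{ij})=w(C_1)+w(W_1)+\sum_{j=2}^4\big(w(W_j\cap U_{1j})+w(C_j\cup L_{j1})\big).
\]
The two min-cuts in the $j$-th term have intersection $C_j$ and union $W_j\setminus(W_k\cup W_l)$, where $\{j,k,l\}=\{2,3,4\}$. Applying Lemma~\ref{lem:uncross}(ii) successively to the three pairs among $2,3,4$ shows that the values of $w$ on these three unions add up to $w(W_2)+w(W_3)+w(W_4)$. By Lemma~\ref{lem:uncross}(i), therefore,
\[
\sum_{i<j}w(U_{ij})=\sum_i\big(w(C_i)+w(W_i)\big).
\]
So \eqref{eq:gineq} also holds with $h$ in place of $g$. Its left-hand side is then $h(12)+h(13)+h(14)$, and its right-hand side is at most $\sum_ih(i)$ by Lemma~\ref{lem:rules}(d). This proves \eqref{eq:goal}.
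\end{proof}

For $|T|\leq5$, the holographic entropy cone is the polyhedral cone defined by the instances of strong subadditivity and monogamy \cite[Section 2.2]{Bao15}. This has the following consequence.

\begin{corollary}
For every network with at most five terminals, the distance from the von Neumann entropy vector $\Ent_1\in\cF$ to the holographic entropy cone tends to zero in probability as $D\to\infty$.
\end{corollary}

\begin{remark}
Subadditivity survives the correction at every order $\alpha\geq1$, so Corollary~\ref{cor:violation} does not extend to all holographic inequalities. Indeed, suppose that $X,X'$ are disjoint and $\mincut(X\cup X')=\mincut(X)+\mincut(X')$. By \eqref{eq:submod}, any min-cuts for $X$ and $X'$ are disjoint and non-adjacent, and their union is a min-cut. If $[U,W]$ and $[U',W']$ are the full intervals for $X$ and $X'$, then Remark~\ref{rem:basic}(b) and Lemma~\ref{lem:rules}(d) give
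\[
h_\alpha(X)+h_\alpha(X')=h_\alpha[U\cup U',W\cup W']\leq h_\alpha(X\cup X').
\]
\end{remark}

Two questions remain open. The first concerns the orders $1<\alpha<2$. The proof above shows that monogamy holds up to $o(1)$ at any such order for which strong subadditivity holds up to $o(1)$ on all networks, but we do not know whether it does. The second is whether the von Neumann entropy satisfies, up to $o(1)$, the further holographic inequalities that appear with six or more terminals.

\appendix

\section{Moments of a free multiplicative convolution}\label{app:free}

We prove Lemma~\ref{lem:free}. For a compactly supported probability measure $\mu$ on $[0,\infty)$, let
\[
\psi_\mu(z)\coloneqq\int\frac{zx}{1-zx}\,d\mu(x)=\sum_{n\geq1}\varphi_n(\mu)z^n ,
\]
and put $\eta=\mu\boxtimes\pi^{\boxtimes\ell}$. The $S$-transform is multiplicative under $\boxtimes$, and $S_\pi(z)=1/(1+z)$ \cite[Lecture 18]{NS06}. This amounts to
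\begin{equation}\label{eq:functional}
\psi_\eta(z)=\psi_\mu\big(z(1+\psi_\eta(z))^\ell\big).
\end{equation}
The identity holds for power series, and by analytic continuation for all $z<0$, where $-1<\psi_\eta\leq0$. We also realize $\eta$ as the law of $a^{1/2}ba^{1/2}$, or equivalently of $b^{1/2}ab^{1/2}$, where $a$ and $b$ are free positive elements of a tracial von Neumann algebra with laws $\mu$ and $\pi^{\boxtimes\ell}$.

\begin{proof}[Proof of Lemma~\ref{lem:free}]
We write $\mu=\mu_d$ and $\ell=\ell_d$. Note that $\ell\to\infty$, since $\varphi_2(\mu)\geq1$.

\medskip\noindent\emph{Step 1: the tail.} We claim that for all $A\geq0$ and $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\eta\big\{x>e^{\varepsilon}(A+\ell/\varepsilon)\big\}\leq\mu\{x>A\}.
\end{equation}
Let $\mu'$ be the law of $a'=a\mathbf{1}_{a\leq A}$, and let $\eta'=\mu'\boxtimes\pi^{\boxtimes\ell}$. Put $v=\varepsilon/\ell$, $\omega=(A+1/v)^{-1}$ and $z=\omega(1+v)^{-\ell}$. Since $\varphi_n(\mu')\leq A^{n-1}$, we have $\psi_{\mu'}(\omega)\leq\omega/(1-A\omega)=v$. Iterate \eqref{eq:functional} for $\mu'$, starting from the zero series. The iterates have non-negative coefficients, increase coefficientwise to $\psi_{\eta'}$, and are at most $v$ at the point $z$. So the series $\psi_{\eta'}$ converges at $z$, and the support of $\eta'$ is bounded by $1/z\leq e^\varepsilon(A+\ell/\varepsilon)$. Finally, the support projection of $b^{1/2}(a-a')b^{1/2}$ has trace at most $\mu\{x>A\}$, so the distribution functions of $\eta$ and $\eta'$ differ by at most this amount. This proves \eqref{eq:tail}.

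\medskip\noindent\emph{Step 2: the scale $\ell$.} Let $\nu_d$ be the law of $x/\ell$ under the probability measure $x\,d\eta$. Fix $\zeta>0$ and set
\[
u\coloneqq-\ell\,\psi_\eta(-\zeta/\ell)=\zeta\int\frac{d\nu_d(y)}{1+\zeta y},\qquad \zeta'\coloneqq\zeta(1-u/\ell)^\ell .
\]
Both numbers lie in $(0,\zeta]$. By \eqref{eq:functional} and the assumption $\varphi_2(\mu)=o(\ell)$,
\[
u=\zeta'\int\frac{x\,d\mu(x)}{1+\zeta'x/\ell}=\zeta'+o(1)=\zeta e^{-u}+o(1).
\]
Hence $u$ converges to the unique solution of $ue^u=\zeta$, for every $\zeta>0$. So $\nu_d$ converges vaguely to a measure $\nu_\infty$ that does not depend on the sequences $\mu_d$ and $\ell_d$. (This limit, governed by the Lambert function, is familiar from \cite{SY13}.) In the special case $\mu=\delta_1$, the bound \eqref{eq:tail} with $A=\varepsilon=1$ shows that $\nu_d$ is supported in $[0,e(1+1/\ell)]$. Thus $\nu_\infty$ is a probability measure on $[0,e]$, and the convergence is weak in all cases. Since $u=\zeta$ does not solve $ue^u=\zeta$, we have $\nu_\infty\neq\delta_0$. We define
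\[
\kappa_\alpha\coloneqq\int y^{\alpha-1}d\nu_\infty(y)>0 .
\]

\medskip\noindent\emph{Step 3: the moment.} Fix $0<\varepsilon\leq1/2$, let $R=e^\varepsilon(\varepsilon^{-2}+\varepsilon^{-1})>e$, and decompose
\[
x^\alpha=\phi_0(x)+\phi_1(x),\qquad \phi_0(x)=x\min(x,R\ell)^{\alpha-1},\qquad \phi_1(x)=\max\big(0,\,x^\alpha-(R\ell)^{\alpha-1}x\big).
\]
Step 2 gives $\int\phi_0\,d\eta=(\kappa_\alpha+o(1))\ell^{\alpha-1}$. Also $\int\phi_0\,d\mu=o(\ell^{\alpha-1})$, because $x/\ell$ tends to zero in probability under $x\,d\mu$.

The function $\phi_1$ is convex, and the trace-preserving conditional expectation onto the algebra generated by $a$ maps $a^{1/2}ba^{1/2}$ to $a$. Jensen's inequality for the trace gives
\[
\int\phi_1\,d\eta\geq\int\phi_1\,d\mu=\varphi_\alpha(\mu)-o(\ell^{\alpha-1}).
\]
For the upper bound, \eqref{eq:tail} says that $\eta$ is stochastically dominated by the image of $\mu$ under $x\mapsto e^\varepsilon(x+\ell/\varepsilon)$. The value of this map exceeds $R\ell$ only when $x>\ell/\varepsilon^2$, and it is then at most $e^\varepsilon(1+\varepsilon)x$. As $\phi_1$ is non-decreasing and vanishes on $[0,R\ell]$,
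\[
\int\phi_1\,d\eta\leq\big(e^\varepsilon(1+\varepsilon)\big)^\alpha\varphi_\alpha(\mu).
\]
Adding the two parts, and letting $d\to\infty$ and then $\varepsilon\to0$, proves the lemma.
\end{proof}

\end{document}
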